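# Density Estimation Trees Converge More Slowly Than Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ram and Gray conjectured that density estimation trees (DETs) beat the histogram's rate $N^{-2/3}$ on univariate data. We show that, with the usual midpoint thresholds, they lose to it by a power of $N$ in integrated squared error. Consider their algorithm, which has a fixed stopping size and no minimum leaf size. There is an absolute $\delta>0$ such that, for every positive, nonconstant $C^1$ density on $[0,1]$, its error is at least $N^{-2/3+\delta}$ with probability tending to one, even if an oracle chooses the pruning parameter. We then let the oracle also choose the stopping size and a minimum leaf size. Over densities on the half-line with $\int f'^2\le1$, the worst-case error is then $N^{-2/5}$ up to logarithms, while equal bins still achieve $N^{-2/3}$. Both results concern the actual greedy tree, without sample splitting or a balance condition.

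**Keywords:** Decision trees, density estimation, pruning, lower bounds

## 1. INTRODUCTION

A DET [1] is a histogram whose bins are found in the manner of CART [2]. It is grown greedily on an empirical version of the integrated squared error (ISE) and pruned with a penalty $\alpha$ per leaf. Ram and Gray leave its convergence rate open. Because its bins adapt to the data, they conjecture the univariate rate $o(N^{-2/3})$. *We show that even $O(N^{-2/3})$ fails, by a polynomial factor, for every way of choosing $\alpha$.*

**The benchmark.** A histogram with equal bins of width $b$ has expected ISE at most $1/(Nb)+b^2\int f'^2/\pi^2$. This gives the rate $N^{-2/3}$ on an interval or a half-line [3].

### 1.1 What Limits the Accuracy

**Spikes.** A sample from a smooth density contains about $N\epsilon^2$ triples of points within distance $\epsilon/N$. Isolating the middle point of a triple lowers the empirical loss by about $1/(N\epsilon)$ and raises the true loss by about as much. A penalty that removes these spikes also removes useful bins.

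**Depth.** Pruning charges a spike for the whole path leading to it, so a very unbalanced tree could hide all its spikes. Excluding this is the main difficulty, because greedy splits on noise tend to be unbalanced. We show that the paths in question are polynomially shorter than the number of points they discard. We then show that some spike lies at the end of a short path.

**Uneven noise.** A minimum leaf size suppresses spikes, but a second obstacle remains. Noise where the density is high can outweigh real structure where it is low, and no setting of the parameters handles both regions.

Table 1 lists the results. The lower bounds hold for all $\alpha$ simultaneously, so they cover cross-validation.

**Table 1: ISE of univariate DETs with midpoint thresholds.** The first three rows assume a fixed stopping size and no minimum leaf size. Equal bins achieve $O(N^{-2/3})$ in every row.

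| Setting | ISE of the best-tuned DET | Theorem |
|---|---|---|
| Each positive nonconstant $C^1$ density on $[0,1]$ | $\ge N^{-2/3+\delta}$ | 1 |
| The same, if $f'$ has no zero | $O_P(N^{-2/5}\log^2N)$ | 2(a) |
| As in row 1, if the grown tree has depth at most $H\le N^{1/5}$ | $\ge c(NH)^{-2/5}$ | 2(b) |
| Worst case over $\int_0^\infty f'^2\le1$, all parameters tuned | $N^{-2/5}$ up to logarithms | 3 |

### 1.2 Overview

Section 2 reviews earlier work. Section 3 defines the estimator and treats smooth densities on an interval. Section 4 determines the worst-case exponent on the half-line. Section 5 states what remains open.

## 2. FURTHER RELATED WORK

Results for neighboring methods would suggest at most a logarithmic loss. In regression with sub-Gaussian noise, penalizing the number of jumps gives nearly optimal rates [4]. Xu, Cai and Tan [5] obtain nearly optimal rates for greedy CART with one global gain threshold, under a bounded design density and a sufficient impurity decrease condition. For densities, Devroye and Hamdan [6] analyze trees that bisect their cells. Sha, Yu and Fong [7] prove adaptive rates for a greedy tree that compares Bayes factors on a grid of splits. None of these covers the DET, whose split gains have heavy tails.

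The closest lower bound we know is due to Arlot [8]. In heteroscedastic regression, he shows that penalties depending only on model dimension lose a constant factor. Theorem 3 uses the same mismatch and obtains a sharp polynomial loss. Its many low bumps are a familiar hard case on unbounded domains [9, 10]. Cattaneo, Klusowski and Tian [11] derive pointwise lower bounds for CART from its preference for end cuts. Spurious narrow bins are a known practical problem for irregular histograms and DETs [12, 13]. We know of no earlier proof that they change the integrated rate of a pruned greedy tree.

Our depth bound adapts Kahane's slow points of Brownian motion [14] and the counting argument for mean porous sets [15]. Convexity of a split criterion is a standard tool in pattern search [16], and Lemma 5 is a switching argument of the kind used in combinatorics. We prove the versions we need.

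## 3. SMOOTH DENSITIES ON AN INTERVAL

### 3.1 Tree Construction

Let $X_1<\dots<X_N$ be the ordered sample from $f$. The source does not say where a threshold lies between two observations, so we use midpoints, as CART does. Put $m_0=X_1$, $m_N=X_N$, and $m_j=(X_j+X_{j+1})/2$ otherwise.

*Cell* $j$ is $[m_{j-1},m_j]$. The *segment* $t=(a,b]$ is the union of cells $a+1,\dots,b$. It has size $|t|=b-a$, length $V_t=m_b-m_a$ and level $h_t=|t|/(NV_t)$. A *cut* $j$, with $a<j<b$, divides it at the threshold $m_j$ into $t_L$ and $t_R$. The *gain* of the cut is
$$\Delta_t(j)=V_Lh_L^2+V_Rh_R^2-V_th_t^2. \tag{1}$$

**Definition 1.** *A cut is admissible if both sides have size at least $k$. The grown tree has root $(0,N]$. Each node that has size at least $N_{\min}$ and an admissible cut is split at the leftmost admissible cut of largest gain, and $\Delta_t$ denotes that gain. For a pruning $T$ with $|T|$ leaves, $\hat f_T$ equals $h_t$ on each leaf $t$ and zero outside the root. For $\alpha\ge0$, $T_\alpha$ is the smallest pruning that minimizes $-\int\hat f_T^2+\alpha|T|$.*

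The algorithm of [1] is the case $k=1$. We write $\mathrm{ISE}(T)=\int(\hat f_T-f)^2$.

**Projections.** Let $y$ be the histogram whose bins are the cells. Then $\hat f_T=\Pi_Ty$, where $\Pi_T$ averages over the leaves of $T$. The chosen cut gives the best admissible two-step least squares fit to $y$ on $t$, and
$$\Delta_t(j)=\frac{V_LV_R}{V_t}(h_L-h_R)^2\ \ge\ \frac1{V_L}\Big(\int_{t_L}(y-h_t)\Big)^2. \tag{2}$$
Let $\psi_t$ be a function of mean zero and unit norm that is supported on $t$ and constant on each child. These functions are orthonormal, and $\Delta_t=\langle y,\psi_t\rangle^2$. With $\mathcal N(T)=\|\Pi_T(y-f)\|^2$,
$$\sum_{t\text{ internal in }T}\langle y-f,\psi_t\rangle^2\le\mathcal N(T)=\mathrm{ISE}(T)-\|f-\Pi_Tf\|^2. \tag{3}$$

**Pruning.** Given $\alpha_0$, the *load* of a node is its number of proper ancestors with gain at most $\alpha_0$. Optimality of $T_\alpha$ has two consequences.

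- **(P1)** If $T_\alpha$ has $n_t$ internal nodes at or below its node $t$, then $\alpha n_t\le\int_t(\hat f_{T_\alpha}-v)^2$ for every constant $v$. For $v=h_t$ this follows by collapsing $t$, and $h_t$ minimizes the integral.
- **(P2)** If $t$ has load at most $D$ and $\Delta_t>(D+1)\alpha_0$, then $t$ is internal in $T_\alpha$ for all $\alpha\le\alpha_0$. Otherwise, adding the missing splits down to and including $t$ would lower the objective.

**Probability.** "W.h.p." means with probability tending to one, and $N$ is always taken large. Let $P$ and $P_N$ be the true and empirical measures, and put $\lambda_N=(\log N)/N$. The relative Vapnik–Chervonenkis inequalities [17] give, w.h.p. uniformly in $f$, for all intervals $J$,
$$|P_N(J)-P(J)|\le C\sqrt{\lambda_N\min\{P(J),P_N(J)\}}+C\lambda_N. \tag{4}$$
With $F$ the distribution function, we also use the standard representation
$$F(X_{i+1})-F(X_i)=E_i/\Gamma,\qquad \Gamma=E_0+\dots+E_N, \tag{5}$$
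where the $E_i$, $i\in\mathbb Z$, are independent standard exponentials.

**Definition 2.** *A density on $[0,1]$ is regular if it is positive, continuously differentiable and nonconstant there.*

In the rest of Section 3, $f$ is regular, $k=1$, and $N_{\min}$ is fixed. Positive constants $c,C$ may depend on $f$ and $N_{\min}$.

### 3.2 Large Penalties

Fix an interval in $(0,1)$ on which $|f'|$ is bounded below, and let $I$ be its middle third. We use the elementary fact that, if $|f'|\ge\beta$ on an interval of length $v$, a step function with $J$ pieces has squared error at least $\beta^2v^3/(12J^2)$ there.

**Lemma 1.** *Let $w\to0$ with $w\ge N^{-1/3}\log N$. Call a node long if $V_t\ge w$ and short otherwise. There is $c_1=c_1(f)>0$ such that w.h.p.:*

*(a) every long node meeting $I$ is split, with $\Delta_t>c_1V_t^3$;*

*(b) every pruning $T$ has at most $C/w+C\mathcal N(T)/w^3$ long internal nodes meeting $I$;*

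*(c) $\mathrm{ISE}(T_\alpha)\ge cw^2$ for all $\alpha\ge c_1w^3$.*

*If $f'$ has no zero, (a) and (b) also hold with $I=[0,1]$.*

PROOF. (a) The node contains an interval of length $cV_t$ on which $|f'|\ge c$. Cells have length $O(\lambda_N)$ by (4). So $t$ contains a segment $Q$ of length at least $cV_t$ on which $f-h_t$ has constant sign and modulus at least $cV_t$. Since $V_t^3\gg\lambda_N$, (4) gives $|\int_Q(y-h_t)|\ge cV_t^2$.

Hence the running integral of $y-h_t$ has modulus at least $cV_t^2/2$ at one end of $Q$. That end is a cut of $t$, because the running integral vanishes at both ends of $t$. Now apply (2).

(b) We have $\langle f,\psi_t\rangle^2\le C\min(V_L,V_R)V_t^2$. By (a), either both children have length at least $cw$, or $\langle y-f,\psi_t\rangle^2\ge c_1w^3/4$. Thresholds of the first kind are $cw$ apart, so there are at most $C/w$ of them. Equation (3) bounds the number of the second kind.

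(c) Suppose $\mathrm{ISE}(T_\alpha)\le w^2$. By (b), at most $C/w$ long internal nodes meet $I$. Apply (P1) to each maximal short node $t$ of $T_\alpha$, with $v$ the mean of $f$ on $t$. The number of short internal nodes is then at most
$$\alpha^{-1}\Big(2\,\mathrm{ISE}(T_\alpha)+C\sum_tV_t^3\Big)\le C/w.$$
So the estimate has at most $C/w$ pieces on $I$, and its error is at least $cw^2$. □

### 3.3 Depth

We first find places where every short cut has small gain. Call an index $z$ *slow up to $\ell$* if $E_z\ge1/2$ and
$$\Big|\sum_{i\in J}(E_i-1)\Big|\le16\sqrt{|J|}$$
for every integer interval $J\ni z$ with $|J|\le\ell$.

A single index $i$ is *good* if $E_i\in[1/2,3]$. For $e\ge1$, an interval of $4^e$ integers is *good* if one of its two middle quarters is good and $|\sum_{J}(E_i-1)|\le4\cdot2^e$ for all its subintervals $J$.

**Lemma 2.** *For $e\ge1$, an interval of $4^e$ integers is good with probability at least $1/2$. If it is good, its middle half contains an index that is slow up to $4^{e-1}$.*

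PROOF. Let $q_e$ be the probability of not being good, so that $q_0<1/2$. Kolmogorov's inequality and the independence of the two middle quarters give $q_e\le1/4+q_{e-1}^2\le1/2$.

Follow good middle quarters down to an index $z$. Given $J\ni z$ with $|J|\le4^{e-1}$, take the least $s\ge1$ with $|J|\le4^{s-1}$. Then $J$ lies in the chosen interval of size $4^s$, and $4\cdot2^s\le16\sqrt{|J|}$. □

**Lemma 3.** *There is an absolute $\gamma\in(0,1/100)$ such that the following holds w.h.p. Let $t$ be any node with $|t|\le N^{3/4}$ that contains neither the first nor the last cell. The path from $t$ to any descendant $t'$ has at most*
$$N^{-\gamma}\max\{|t|-|t'|,\ N^{1/3}\}$$
*edges.*

PROOF. **Scores.** Consider a node $(a,b]$ on such a path, of size $n\ge N^{1/4}$. For a cut $j$, put $i=j-a$ and $u=n(m_j-m_a)/(m_b-m_a)$. By (1), the chosen cut maximizes
$$\chi(j)=\frac{|u-i|}{\sqrt{u(1-u/n)}}.$$
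Let $W(a,j)=\frac12E_a+E_{a+1}+\dots+E_{j-1}+\frac12E_j$. The density varies by a factor $1+O(N^{-1/4})$ over the spacings involved. Bernstein's inequality gives $W(a,b)/n=1+O(N^{-1/8}\sqrt{\log N})$ for all such $a,b$ w.h.p. So (5) yields, w.h.p. and uniformly,
$$|u/W(a,j)-1|\le N^{-1/9}. \tag{6}$$

Suppose $i\le N^{1/10}$ and $[a,j]$ contains an index $z$ that is slow up to $i+1$. A subinterval of $[a,j]$ either contains $z$ or is a difference of two subintervals that do. Since $W(a,j)$ is the average of the sums over $[a,j-1]$ and $[a+1,j]$,
$$|W(a,j)-i|\le32\sqrt{i+1},\qquad W(a,j)\ge1/4.$$
Together these bound $W(a,j)/i$ below by an absolute positive constant. With (6), they give
$$\chi(j)\le A_1 \tag{7}$$
for an absolute constant $A_1$. Fix $A_2$ with $(A_2-18)/\sqrt{A_2}>A_1$.

**Gates.** Divide the integers into nested blocks of sizes $1,64,64^2,\dots,s$, where $s$ is the largest power of 64 not exceeding $N^{1/10}$. A block with 64 children of size $\ell$ is a *gate* if

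- its first 16 children form a good interval, and
- $\sum(E_i-1)\ge A_2\sqrt\ell$ over its 17th child.

The second event has positive probability for each $\ell$, and a positive limit by the central limit theorem. It is independent of the first. So each block is a gate with probability at least an absolute $q>0$.

Fix any path as in the statement. Let $U$ be the set of left ends $a$ of its nodes of size at least $N^{1/4}$. We claim that *every gate has a child disjoint from $U$*.

Suppose that all children of a gate meet $U$. By Lemma 2, children 5 to 12 contain an index $z$ that is slow up to $4\ell$. Take consecutive elements $a\le z<j$ of $U$. Then $j-a<2\ell$, and $a$ lies in the first 16 children. Moreover, $j$ is the chosen cut of a node of size at least $N^{1/4}$ with left end $a$, and it satisfies (7).

Compare it with the cut $j'$ at the first index of the 18th child, and put $i'=j'-a\le17\ell$. The two gate conditions give
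$$W(a,j')\ge i'-1-16\sqrt\ell+A_2\sqrt\ell.$$
By (6), the corresponding $u'$ is at least $i'+(A_2-18)\sqrt\ell$. The function $(u-i')/\sqrt u$ increases in $u$, so $\chi(j')\ge(A_2-18)/\sqrt{A_2}>\chi(j)$. This contradiction proves the claim.

**Counting.** Let $g(i)$ be the number of gates containing $i$, and put $\theta=63/64$. By the claim and induction on block size, $\sum_{i\in U\cap Q}\theta^{-g(i)}\le s$ for each block $Q$ of size $s$. Cauchy–Schwarz gives
$$|U\cap Q|\le\sqrt{sY_Q},\qquad Y_Q=\sum_{i\in Q}\theta^{g(i)}.$$
The right side does not depend on the path.

Define $Y$ for smaller blocks in the same way, counting only gates contained in them. Then
$$Y_Q\le\sum_{\text{first 63 children }Q'}Y_{Q'}+\theta^{\mathbb I(Q\text{ is a gate})}\,Y_{\text{last child}}.$$
The two factors in the last term are independent. So $\mathbb EY$ grows by a factor of at most $64-q/64$ from one block size to the next. Hence, for blocks of size $s$, $\mathbb E\sqrt{Y_Q/s}\le N^{-2\gamma}$ with an absolute $\gamma\in(0,1/100)$.

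The variables $\sqrt{Y_Q/s}$ are independent and lie in $[0,1]$. By Hoeffding's inequality, w.h.p. their average is at most $2N^{-2\gamma}$ on every run of at least $N^{1/10}$ consecutive blocks in $[-N,2N]$.

Put $d=\max\{|t|-|t'|,N^{1/3}\}$. The set $U$ is covered by such a run with at most $2d/s$ blocks, so $|U|\le4dN^{-2\gamma}$. Reversing the indices gives the same bound for right ends. Each edge changes one end, and at most $N^{1/4}$ nodes of the path have size below $N^{1/4}$. The path therefore has at most $8dN^{-2\gamma}+N^{1/4}\le dN^{-\gamma}$ edges. □

### 3.4 Spikes

Next we describe a local pattern that the greedy rule must cut in a prescribed way. Put $r=\max(N_{\min},20)$. A *site* is a multiple $z$ of $4r$ in $[4r,N-4r]$. Its local coordinates are
$$x_i=N(X_{z+i}-X_{z-r-1})-(r+1),\qquad |i|\le r+1.$$
Let $\epsilon\le N^{-1/4}$, and let $\tau=\tau(r)<1/100$ be a small constant fixed below.

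**Definition 3.** *A site is framed if $x_{\pm2}$ is within $\tau$ of $\pm5/2$ and $x_i$ is within $\tau$ of $i$ for $|i|\ge3$. A framed site is blunt if $x_{-1},x_0,x_1$ are within $\tau$ of $-0.1,0,0.1$ respectively. It is sharp if all three are within $\tau$ of $0$ and $x_1-x_{-1}\le2\epsilon$.*

**Frequency.** Put $f_z=f(F^{-1}(z/N))$. By (5), w.h.p. $x_{i+1}-x_i=(1+o(1))E_{z+i}/f_z$ uniformly over sites. On this event, we can force a site to be blunt by restricting its own $2r+2$ exponentials to a set of probability at least $c$. We can force it to be sharp with a set of probability at least $c\epsilon^2$. Different sites use disjoint exponentials, so Chernoff bounds give, w.h.p.:

- **(S1)** For all $M\ge N^{1/3}$, any $M$ consecutive indices contain at least $cM$ blunt sites.
- **(S2)** If $N\epsilon^2\to\infty$, there are at least $cN\epsilon^2$ sharp sites.

**Geometry.** The *span* of $z$ is the segment $(z-r-1,z+r]$. The cuts of this segment are *inner*, and the two cuts $z-1$ and $z$ are *central*. Represent cut $j$ by the point $(j,m_j)$. An affine map sends the point of cut $z+i$ to
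$$\Big(\sigma,\ \frac{x_i+x_{i+1}}2-\sigma\Big),\qquad\sigma=i+\tfrac12.$$
Up to an error $\tau$, the second coordinate is odd in $\sigma$ and takes these values:

| $\sigma$ | $1/2$ | $3/2$ | $5/2$ | $7/2,\dots,r+1/2$ |
|---|---|---|---|---|
| blunt | $-0.45$ | $-0.2$ | $0.25$ | $0$ |
| sharp | $-0.5$ | $-0.25$ | $0.25$ | $0$ |

The following containments hold for these exact values, because $r\ge20$. They are strict, so we can fix $\tau$ small enough to preserve them.

- **(G1)** At a blunt or sharp site, each noncentral inner point is interior to the triangle formed by the two central points and the end of the span on its own side.
- **(G2)** Suppose a blunt site is made sharp by moving only $X_{z-1},X_z,X_{z+1}$. Then every old inner point is interior to the convex hull of the two new central points and the two ends of the span.

For a fixed node $(a,b]$, the gain is a constant plus
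$$\frac{(j-a)^2}{N^2(m-m_a)}+\frac{(b-j)^2}{N^2(m_b-m)}.$$
This function of $(j,m)$ is convex and is not constant on any open set. It remains convex when the two ends of the node are assigned gain zero. So an interior point of a polygon has strictly smaller gain than some vertex. That vertex has positive gain and is therefore not an end of the node.

Let $t_z$ be the smallest node containing the span of $z$. It is split, and its cut is inner. Given $\alpha_0$ and $D$, call $z$ *early* if $t_z$ has load at most $D$.

**Lemma 4.** *Suppose $8N\epsilon(D+2)\alpha_0<1$. W.h.p., for every early sharp site $z$ and all $\alpha\le\alpha_0$, cell $z$ is a leaf of $T_\alpha$ and contributes at least $1/(4N\epsilon)$ to its ISE.*

PROOF. By (G1), the cut of $t_z$ is central. By symmetry, assume it is $z-1$. Follow the descendants with left end $z-1$. They contain $(z-1,z+r]$, and so keep being split, until another inner cut occurs. By (G1) that cut is $z$, which isolates cell $z$.

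The cell has length $v\le\epsilon/N$ and level $h=1/(Nv)\ge1/\epsilon$. In each of the descendants just followed, the part to the right of cell $z$ has length at least $1/N$. By (4) its level is at most $C\log N\le h/2$. So (2) shows that each of these nodes has gain at least
$$\frac v2\cdot\frac{h^2}4\ge\frac1{8N\epsilon}>(D+2)\alpha_0.$$
The parent of cell $z$ thus has load at most $D+1$, and (P2) applies. The error on the cell is at least $v(h-\|f\|_\infty)^2\ge1/(4N\epsilon)$. □

Sharp sites are rare, and the tree depends on them, so it could conceivably place all of them late. The next lemma excludes this.

**Lemma 5.** *The probability that there are at least $n$ early blunt sites but no early sharp site is at most $C/(n\epsilon^2)$.*

PROOF. Call this event $\mathcal A$, and let $\mathcal A_z$ be the part of it on which $z$ is early and blunt. Let $\mathcal B_z$ consist of all samples obtained from a sample in $\mathcal A_z$ by moving $X_{z-1},X_z,X_{z+1}$ so that $z$ becomes sharp. These sets are semialgebraic, hence measurable.

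Given the other order statistics, the three points form an ordered sample from $f$ restricted to $(X_{z-2},X_{z+2})$. A framed site is therefore sharp with conditional probability at least $c\epsilon^2$. Hence
$$\sum_z\Pr(\mathcal B_z)\ge c\epsilon^2\sum_z\Pr(\mathcal A_z)\ge c\epsilon^2n\Pr(\mathcal A).$$
It remains to show that the sets $\mathcal B_z$ are disjoint.

Let $\omega'\in\mathcal B_z$ come from $\omega\in\mathcal A_z$. Only inner thresholds differ between the two samples. At a proper ancestor of $t_z(\omega')$, the cut chosen under $\omega'$ is not inner. By (G2), its gain strictly exceeds that of every inner cut under $\omega$. All other gains at this node are unchanged, so the same cut is chosen under $\omega$.

By induction from the root, *the two trees have the same cuts and gains at all nodes not contained in $t_z(\omega')$*. In particular, $t_z(\omega')$ is $t_z(\omega)$ or one of its ancestors. So $z$ is early and sharp under $\omega'$.

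Now suppose $\omega'\in\mathcal B_z\cap\mathcal B_{z'}$ with $z\ne z'$. Both sites are early and sharp under $\omega'$. The nodes $t_z(\omega')$ and $t_{z'}(\omega')$ have different cuts, so we may assume that the second is not contained in the first. Then $z'$ is also early and sharp under the sample $\omega\in\mathcal A_z$ from which $\omega'$ came. This contradicts the definition of $\mathcal A$. □

### 3.5 Convergence Rates

**THEOREM 1.** *There is an absolute $\delta>0$ such that, for every regular $f$, every fixed $N_{\min}$ and $k=1$,*
$$\Pr\Big(\inf_{\alpha\ge0}\mathrm{ISE}(T_\alpha)\ge N^{-2/3+\delta}\Big)\to1.$$

PROOF. Put $\delta=\gamma/10$ and
$$w=N^{-1/3+\delta},\quad\alpha_0=c_1w^3,\quad M=\lceil N^{1/3+6\delta}\rceil,\quad D=N^{1/3-3\delta},\quad\epsilon=N^{-1/3-2\delta}.$$
For $\alpha\ge\alpha_0$, Lemma 1(c) gives error at least $cN^{-2/3+2\delta}$. For smaller $\alpha$ we find an early sharp site.

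Call a cell *shallow* if its leaf in the grown tree has load at most $D$. We claim that every interval $J\subset I$ of length $3w$ contains $M$ consecutive shallow cells.

Consider the maximal short nodes that meet the middle third of $J$. They lie in $J$, and by Lemma 1(a) they cover that third and have load zero. Their sizes are $O(Nw)$, so Lemma 3 applies to them and to their descendants. In particular, any such node of size at most $4M$ has a subtree of depth at most $4MN^{-\gamma}\le D$. If all the maximal nodes have size at most $4M$, the claim follows, since the middle third contains more than $M$ cells.

Otherwise, start at one of size above $4M$ and walk down. If both children have size at least $M$, call the step a *fork* and enter the smaller child. If not, enter the larger child and discard the other. Stop as soon as the current size is at most $4M$, or at least $2M$ cells have been discarded since the last fork (or since the start).

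There are at most $\log_2N$ forks. Each stretch without a fork discards fewer than $3M$ cells. By Lemma 3, the walk has $O(MN^{-\gamma}\log N)=o(D)$ steps.

If the walk stops for the first reason, the final node has between $M$ and $4M$ cells, and all are shallow. If it stops for the second, the nodes discarded in the last stretch each have size below $M$, so their cells are shallow. Those on one of the two sides form at least $M$ consecutive cells. This proves the claim.

A site whose cell is shallow is early. By the claim and (S1), w.h.p. there are at least $n=cM/w$ early blunt sites. Since $n\epsilon^2\ge cN^\delta$, Lemma 5 gives an early sharp site w.h.p. Finally, $N\epsilon(D+2)\alpha_0=O(N^{-2\delta})$. Lemma 4 therefore gives error at least $\frac14N^{-2/3+2\delta}$ for all $\alpha\le\alpha_0$. □

The next theorem limits the size of the loss when $f'$ has no zero. It also shows that a shallow grown tree would reach this limit.

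**THEOREM 2.** *Let $f$ be regular, $N_{\min}$ fixed and $k=1$.*

*(a) If $f'$ has no zero on $[0,1]$ and $\alpha=N^{-3/5}\log^3N$, then $\mathrm{ISE}(T_\alpha)=O_P(N^{-2/5}\log^2N)$.*

*(b) Let $1\le H\le N^{1/5}$ be deterministic. W.h.p., either the grown tree has depth above $H$, or $\inf_\alpha\mathrm{ISE}(T_\alpha)\ge c(NH)^{-2/5}$.*

PROOF. (a) A leaf $t$ contributes $(P_N(t)-P(t))^2/V_t$ to $\mathcal N(T)$. If $h_t\le N^{2/5}$, then (4) and $P_N(t)\ge1/N$ bound this by $\beta_N=CN^{-3/5}\log^2N=o(\alpha)$.

If $h_t>N^{2/5}$, the contribution is at most $V_th_t^2$. The function $y_+=y\,\mathbb I(y>N^{2/5}/2)$ has mean at least $h_t/2$ on $t$, so $V_th_t^2\le4\int_ty_+^2$. For every pruning, then,
$$\mathcal N(T)\le\beta_N|T|+Z,\qquad Z=4\int y_+^2. \tag{8}$$
A cell of level $h$ contributes $h/N$ to $\int y^2$. The two end cells have level $O_P(1)$. W.h.p. every other cell $j$ has level at most $C/G_j$, where $G_j=E_{j-1}+E_j$. Since $\mathbb E[G_j^{-1}\mathbb I(G_j<x)]\le x$, we obtain $Z=O_P(N^{-2/5})$.

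Put $w=\alpha^{1/3}$, and let $T^*$ split exactly the long nodes. Lemma 1(b) and (8) give $\alpha|T^*|=O_P(w^2)$. The leaves of $T^*$ are short, so (3) and (8) give $\mathrm{ISE}(T^*)=O_P(w^2)$.

Let $\phi=\hat f_{T_\alpha}-\hat f_{T^*}$. Optimality of $T_\alpha$ gives
$$\mathrm{ISE}(T_\alpha)+\alpha|T_\alpha|\le\mathrm{ISE}(T^*)+\alpha|T^*|+2\langle y-f,\phi\rangle.$$
Applying (8) to the union of the two prunings,
$$2\langle y-f,\phi\rangle\le\tfrac14\|\phi\|^2+4\beta_N(|T_\alpha|+|T^*|)+4Z.$$
Use $\|\phi\|^2\le2\,\mathrm{ISE}(T_\alpha)+2\,\mathrm{ISE}(T^*)$ and rearrange to get $\mathrm{ISE}(T_\alpha)=O_P(w^2)$.

(b) Take $w=(NH)^{-1/5}$, $\alpha_0=c_1w^3$, $D=H$ and $\epsilon=c'w^2$, with $c'$ small enough for Lemma 4. Lemma 1(c) handles $\alpha\ge\alpha_0$. If the depth is at most $H$, every site is early. Since $N\epsilon^2\to\infty$, (S2) and Lemma 4 give error at least $cN\epsilon^2/(4N\epsilon)\ge c''w^2$ for all $\alpha\le\alpha_0$. □

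## 4. THE WORST CASE WHEN ALL PARAMETERS ARE TUNED

Let $\mathcal F$ be the set of densities on $[0,\infty)$ that are locally absolutely continuous there and satisfy $\int_0^\infty f'^2\le1$. Constants in this section are absolute.

**Example 1.** Choose $w\sim(N\log^3N)^{-1/5}$ so that $1/(4w^3)$ is an integer. Let $f_N$ equal $1/2$ on $[0,1]$ and fall linearly to zero on $[1,2]$. Add $1/(4w^3)$ triangular tents of half-width $w$ and height $w^2$, centered at $3N^2,6N^2,\dots$. Then $\int f_N=1$ and $\int f_N'^2=3/4$, so $f_N\in\mathcal F$.

**THEOREM 3.** *(a) Under $f_N$, w.h.p.*
$$\inf_{k,\,N_{\min},\,\alpha}\mathrm{ISE}(T_\alpha)\ge N^{-2/5}(\log N)^{-3}.$$
*(b) With $k=\lceil N^{2/5}\rceil$, $N_{\min}=2k$ and $\alpha=0$, the ISE is at most $CN^{-2/5}\log N$ w.h.p., uniformly over $\mathcal F$.*

PROOF OF (a). Put $n=Nw^3$ and $\hat f=\hat f_{T_\alpha}$. None of the events used below depends on the parameters. By (4), each tent holds at most $2n$ points, and each outer quarter of its support holds at least $n/10$.

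**Case 1: $\alpha\ge4w^5$, or $N_{\min}>2n$, or $k>n/40$.** Let $S$ be the support of any tent but the last. Every $m_j$ lies in $S$ or at distance at least $N^2$ from it. We show that the error on $S$ is at least $cw^5$.

We may assume that this error is at most $w^5$, so that $\int_S\hat f^2<4w^5$. The tent has slopes $\pm w$. It therefore suffices to show that $T_\alpha$ has $O(1)$ thresholds in the middle half of $S$.

This is immediate if $k>n/40$. Otherwise, no node contained in $S$ is internal, either by the stopping rule or by (P1) with $v=0$. Also, at most one node with both ends outside $S$ has its threshold in $S$.

Consider an internal node with left end in $S$, right end outside $S$, and threshold in the middle half. It contains the right quarter of $S$. The cut at the median of the points in that quarter is admissible and has
$$V_Lh_L^2\ge\frac{(w^3/40)^2}{2w}=cw^5.$$
The chosen cut maximizes $V_Lh_L^2+V_Rh_R^2$ and has $V_Rh_R^2\le N^{-2}$. By Jensen's inequality, its left child satisfies $\int_{t_L}\hat f^2\ge V_Lh_L^2\ge cw^5/2$. These left children are disjoint subsets of $S$, so there are $O(1)$ of them. The mirror case is the same.

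Summing over the tents gives error at least $cw^2$, which is of order $N^{-2/5}(\log N)^{-6/5}$.

**Case 2: $\alpha<4w^5$, $N_{\min}\le2n$ and $k\le n/40$.** We show that the tree overfits on $[0,1]$. Group the cells into consecutive blocks of size $n_0=\lceil n\rceil$. By (5), w.h.p. each block inside $[0,1]$ has level
$$\frac{\Gamma}{2N}\cdot\frac{n_0}{\Sigma+O(\log N)},$$
where the $\Sigma$ are independent sums of $n_0$ exponentials. Each of the events $\Sigma\ge n_0+3\sqrt{n_0}$ and $\Sigma\le n_0-3\sqrt{n_0}$ has probability at least $c$. So w.h.p. any $\lceil\log^2N\rceil$ consecutive blocks in $[0,1]$ include two whose levels differ by at least $2/\sqrt{n_0}$.

Put $n_1=n_0(\lceil\log^2N\rceil+4)$. Call a node *big* if it starts to the left of $1/2$ and has size at least $n_1$. The first $n_1$ cells of a big node $t$ have total length $O(n_1/N)$. They include a block $Q$, at least $k$ cells from both ends of $t$, with $|h_Q-h_t|\ge1/\sqrt{n_0}$. Thus $|\int_Q(y-h_t)|\ge c\sqrt{n_0}/N$. Applying (2) at one end of $Q$ gives
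$$\Delta_t\ge\alpha_1:=\frac c{N\log^2N}>\alpha.$$
Ancestors of big nodes are big, so by (P2) all big nodes are internal in $T_\alpha$.

Consider the maximal nodes of size below $n_1$ that start to the left of $1/2$. They cover $[X_1,1/2]$, so there are at least $cN/n_1$ of them. Let $s$ be one, with sibling $s'$ and parent $t$, which is big. There are two possibilities.

*The parent lies in $[0,1]$.* Then $\langle f_N,\psi_t\rangle=0$, so $t$ contributes at least $\alpha_1$ to the sum in (3).

*The parent extends beyond 1.* Then $s$ is its left child. Let $Q$ now be the $\lceil N/10\rceil$ cells after $s$. By (4), $Q\subset[0,0.9]$ and $h_Q=1/2+O(\sqrt{\lambda_N})$. We must have $|h_Q-h_{s'}|\le|h_Q-h_s|$. Otherwise, moving $Q$ to the left child would give an admissible cut with a better least squares fit. Hence
$$\alpha_1\le V_s(h_s-h_{s'})^2\le4V_s(h_s-h_Q)^2.$$
Since $V_s\lambda_N=o(\alpha_1)$, Jensen's inequality gives
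$$\int_s(\hat f-f_N)^2\ge V_s(h_s-1/2)^2\ge\alpha_1/16.$$

At least half of the nodes $s$ fall under the same possibility. They are disjoint, and each parent is counted at most twice. The error is therefore at least $c\alpha_1N/n_1$, which is of order $N^{-2/5}(\log N)^{-11/5}$. □

PROOF OF (b). For $f\in\mathcal F$, the total variation of $f^{3/2}$ is at most $\frac32\int f^{1/2}|f'|\le\frac32$. Since $\inf f=0$, this gives $\|f\|_\infty\le C$.

At $\alpha=0$ the estimate is that of the grown tree, whose leaves have sizes in $[k,2k)$. By (4), each leaf has $P(t)\asymp k/N$ and contributes at most $C\lambda_N$ to $\mathcal N$. So $\mathcal N\le C(\log N)/k$. The error outside the root is $O(\lambda_N)$.

For the bias we use the argument behind Nash's inequality. On a leaf $t$, put $\phi=f-\min_tf$ and $B_t=\int_tf'^2$. The same variation bound gives $\max_t\phi\le C(P(t)B_t)^{1/3}$. Hence $\int_t\phi^2\le CP(t)^{4/3}B_t^{1/3}$. There are at most $N/k$ leaves and $\sum_tB_t\le1$, so Hölder's inequality bounds the total by $C(k/N)^{2/3}$. Substituting $k$ completes the proof. □

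## 5. DISCUSSION AND CONCLUSIONS

With midpoint thresholds, the univariate conjecture of [1] fails for every regular density, and no method of selecting $\alpha$ repairs it. On $\mathcal F$, the best worst-case exponent available by tuning all three parameters is exactly $2/5$. Reaching the histogram's rate there requires a change to the method itself. The proofs suggest charging each leaf a penalty that grows with its level.

Two questions remain. First, the constant $\delta$ in our proof is very small. For regular densities whose derivative has no zero, Theorem 2 shows that the exponent is exactly $2/5$ if the grown tree has depth $N^{o(1)}$. We have not proved that depth bound. Second, Theorem 1 concerns the original algorithm, with $k=1$. For larger $k$ our only lower bound is Theorem 3, whose density depends on $N$. We do not know whether every fixed $k$ loses a power of $N$ on each regular density.
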